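# Variational families beyond radial transport: a classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Radial variational inference (VI) fits a posterior over all radial profiles, and its analysis uses the fact that Wasserstein geodesics between radial laws remain radial. We determine which other families can do the same. Call a closed location–scale family *linear* if it contains the entire Wasserstein line through any two of its members. We prove that a linear family containing two different radial profiles is determined by a *Laplacian algebra*, that is, an algebra of polynomials which contains $\|x\|^2$ and is stable under the Laplacian. Conversely, every Laplacian algebra gives a linear family. No symmetry, smoothness or finite parametrization is assumed. The list consists of the group-invariant families and of further families that come from no group, and over each of them the VI solution is as well conditioned as the posterior. We also show that in dimension $d\ge3$ exactly five rotation-invariant linear families contain the standard Gaussian: the isotropic Gaussians, the Gaussians, the radial laws, the centrally symmetric laws, and all laws.

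## 1 Introduction

Given a posterior $\pi\propto\exp(-V)$ on $\mathbb R^d$ and a family $\mathcal C$ of distributions, variational inference computes
$$\pi^\star_{\mathcal C}\in\operatorname*{arg\,min}_{\mu\in\mathcal C}\ \mathrm{KL}(\mu\,\|\,\pi).$$
If $V$ is convex, the objective is convex along Wasserstein geodesics (McCann, 1997). This gives guarantees for VI when $\mathcal C$ contains the geodesics between its members. The approach has been carried out for Gaussians (Lambert et al., 2022; Diao et al., 2023), for product measures (Lacker, 2023; Jiang et al., 2024), and for the family $\mathcal C_{\rm rad}$ of radially symmetric laws (Ghafourpour et al., 2026).

The radial family was introduced so that the tails of the approximation could be learned from the posterior. However, it describes no angular structure, which Ghafourpour et al. supply by a separate whitening stage. One would like a single family that adapts both the tails and the shape while keeping the geometry. The elliptical laws do not qualify, since a geodesic between two of them can leave the class (del Barrio et al., 2026). This leads to our question: *which families can vary the radial profile and retain the geometry of the three known examples?*

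These examples have a property stronger than geodesic convexity. If $T$ is the optimal map from a member $\mu$ to another member, then $((1-t)\,\mathrm{id}+tT)_\sharp\mu$ is a member for every real $t$. Consequently a projected Wasserstein gradient step of any length stays in the family. We call such families *linear* (Definition 3.1), since they play the role of linear subspaces.

Earlier work has mostly examined families given in advance. This includes Gaussians (McCann, 1997; Takatsu, 2011), compatible maps (Boissard et al., 2015), location–scatter families (Aldrigo, 2026), and submanifolds that are not geodesically convex (Chaintron and Lacker, 2025). Closest to our constructions, Wasserstein geodesics are known to lift from quotients by compact groups (Lott and Villani, 2009) and by metric measure foliations (Galaz-García et al., 2018). Our main result goes in the opposite direction: it recovers such a structure from the geodesics alone.

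### 1.1 Contributions

A Laplacian algebra is a unital algebra $\mathcal A$ of real polynomials that contains $\|x\|^2$ and is stable under $\Delta$. Let $\mathcal C_{\mathcal A}$ be the family whose densities are, up to translation, functions of the polynomials in $\mathcal A$. Section 2.2 gives the definition for singular laws.

- **Classification** (Theorems 3.3 and 3.5). The linear families that contain two different radial profiles are exactly the $\mathcal C_{\mathcal A}$, and $\mathcal A$ is unique. A Gaussian and a single Student-$t$ law of finite variance already force this structure.
- **VI over the new families** (Proposition 3.4). The solution over $\mathcal C_{\mathcal A}$ is obtained by averaging $V$, and it inherits the strong convexity and smoothness constants of $V$.
- **Uniqueness of radial VI** (Theorem 3.7). For $d\ge3$, five rotation-invariant linear families contain the standard Gaussian. The radial family is the only one that is not Gaussian and does not contain every centrally symmetric law.

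**Notation.** Throughout, $d\ge2$ and $\gamma=\mathcal N(0,I)$. We write $\mathcal P_2$ for the laws with finite second moment and $\mathcal P_{2,\rm ac}$ for those that also have a density. Polar coordinates are $x=r\theta$, and the sphere $S^{d-1}$ carries its uniform probability measure. Its gradient is $\nabla_S$. The spherical harmonics of degree $\ell$ form the space $\mathcal H_\ell$, with eigenvalue $\lambda_\ell=\ell(\ell+d-2)$.

## 2 Background

### 2.1 Primer on optimal transport

Let $\rho\in\mathcal P_{2,\rm ac}$ and $\nu\in\mathcal P_2$. There is a unique gradient of a convex function, $T_{\rho\to\nu}$, that pushes $\rho$ to $\nu$, and it induces the unique optimal coupling for $W_2$ (Brenier, 1991). For $\xi\in L^2(\rho;\mathbb R^d)$, the *rearrangement* of $\xi$ is
$$\xi^*:=T_{\rho\to\xi_\sharp\rho}.$$
It has the same norm as $\xi$. Let $\mathbb G_\rho$ be the closure of $\{\nabla\psi:\psi\in C_c^\infty(\mathbb R^d)\}$ in $L^2(\rho;\mathbb R^d)$. We use three standard facts.

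1. $T_{\rho\to\nu}\in\mathbb G_\rho$ (Ambrosio et al., 2008, Section 8.5).
2. The law $((1-t)\,\mathrm{id}+tT_{\rho\to\nu})_\sharp\rho$ has a density for $0\le t<1$ (McCann, 1997).
3. Optimal couplings are stable under $W_2$-convergence of their marginals. In particular, $\nu\mapsto T_{\rho\to\nu}$ and $\xi\mapsto\xi^*$ are continuous with values in $L^2(\rho)$ (Villani, 2009, Theorem 5.20 and Corollary 5.23).

### 2.2 Laplacian algebras

Mendes and Radeschi (2020, 2023) introduced Laplacian algebras. They showed that these correspond one-to-one to *manifold submetries* of the sphere, which are partitions into equidistant closed submanifolds. Our proofs use only the following elementary part of their theory, reproved in Appendix B.1.

Every Laplacian algebra has the form
$$\mathcal A=\operatorname{span}\{r^{2k+\ell}\,Y(\theta):\ k,\ell\ge0,\ Y\in F_\ell\}\tag{1}$$
for subspaces $F_\ell\subset\mathcal H_\ell$. The *averaging operator* $\Pi$ applies, on each sphere centered at the origin, the orthogonal projection onto $\bigoplus_\ell F_\ell$. It is a conditional expectation, and it preserves continuity.

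A function $f$ is *basic* if $\Pi f=f$. A law $\mu$ is *basic* if $\int\Pi f\,d\mu=\int f\,d\mu$ for all bounded continuous $f$. If $\mu$ has a density, this means that the density is measurable with respect to the $\sigma$-field generated by $\mathcal A$. We set
$$\mathcal C_{\mathcal A}:=\{\text{translates of basic laws in }\mathcal P_2\}.$$

**Example 2.1 (Groups).** The invariants of a closed subgroup $G\subset O(d)$ form a Laplacian algebra, and the basic laws are the $G$-invariant ones. This covers radial, block-radial and exchangeable laws, and laws on matrices that depend only on the spectrum.

**Example 2.2 (Families without a group).** Let $P_0,\dots,P_m$, $m\ge1$, be symmetric matrices with $P_iP_j+P_jP_i=2\delta_{ij}I$. Put $q(x)=\sum_i(x^\top P_ix)^2$. Then
$$\|\nabla q\|^2=16\,q\,\|x\|^2,\qquad \Delta q=8(m+1)\|x\|^2,$$
so $\mathbb R[\|x\|^2,q]$ is a Laplacian algebra. Its basic densities $g(\|x\|^2,q(x))$ have a two-dimensional profile. For infinitely many choices of the $P_i$, the level sets of $q$ in the sphere are not the orbits of any group of isometries (Ferus et al., 1981).

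## 3 Setup and theoretical results

### 3.1 Linear families

**Definition 3.1.** A set $\mathcal C\subset\mathcal P_2$ is a *linear family* if it is $W_2$-closed, is invariant under the maps $x\mapsto cx+m$ with $c>0$, and satisfies
$$((1-t)\,\mathrm{id}+t\,T_{\mu\to\nu})_\sharp\mu\in\mathcal C\qquad\text{for all }\mu\in\mathcal C\cap\mathcal P_{2,\rm ac},\ \nu\in\mathcal C,\ t\in\mathbb R.$$

The Gaussians, the product measures and the translates of radial laws are linear families. Closedness brings in singular members, which do not affect the VI problem.

For $\rho\in\mathcal C\cap\mathcal P_{2,\rm ac}$, define the *tangent space* $L_\rho$ as the closure in $L^2(\rho)$ of $\{t(T_{\rho\to\nu}-\mathrm{id}):t\ge0,\ \nu\in\mathcal C\}$.

**Proposition 3.2 (Tangent space).** *For a linear family, $L_\rho$ is a closed linear subspace of $\mathbb G_\rho$. It contains $\mathrm{id}$ and the constant fields, and it is stable under $\xi\mapsto\xi^*$. Moreover, $\mathcal C=\{\xi_\sharp\rho:\xi\in L_\rho\}$.*

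The proof is in Appendix A. In particular, the optimal maps from $\rho$ to $\mathcal C$ form a convex cone. For convex $V$, VI is a convex problem over this cone, as it is in the radial case.

### 3.2 VI over the family of a Laplacian algebra

**Theorem 3.3 (Construction).** *For every Laplacian algebra $\mathcal A$, the set $\mathcal C_{\mathcal A}$ is a linear family containing $\mathcal C_{\rm rad}$. Distinct algebras give distinct families.*

Say that $V$ is *well conditioned*, with constants $0<\ell_V\le L_V$, if $V-\ell_V\|\cdot\|^2/2$ and $L_V\|\cdot\|^2/2-V$ are convex. The next result extends the description of the radial minimizer in Ghafourpour et al. (2026, Section 3.1) to all of these families.

**Proposition 3.4 (Regularity of the minimizer).** *Let $V$ be well conditioned. Then $\mathrm{KL}(\cdot\,\|\,\pi)$ has a unique minimizer over $\mathcal C_{\mathcal A}$. If $m$ is its mean, its density is proportional to $\exp(-\overline V(x-m))$, where*
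$$\overline V=\Pi[V(m+\cdot)].$$
*The potential $\overline V$ is well conditioned with the same constants.*

For a group, $\Pi$ is an average over rotations and clearly preserves convexity. In general there are no rotations to average over, and we use the Hamilton–Jacobi equation instead. Both proofs are in Appendix B.

### 3.3 The classification

**Theorem 3.5 (Classification).** *Let $\mathcal C$ be a linear family. Suppose that it contains a radial law $\rho$ with a density, and a radial law that is not of the form $(c\,\mathrm{id})_\sharp\rho$ with $c\ge0$. Then $\mathcal C=\mathcal C_{\mathcal A}$ for a unique Laplacian algebra $\mathcal A$.*

We outline the proof, which is given in Appendix C. A lattice argument first shows that two radial profiles generate all of them, so the family contains every rearrangement of the radii. Linearizing at these rearrangements shows that the angular behavior of tangent fields is the same at all radii and at all radial base points.

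We then use different base points for different purposes. The Gaussian yields a decomposition into spherical harmonics, which gives stability under $\Delta$. A base point with a gap in its support, followed by an induction on the dimension of subdifferentials, identifies the tangent fields that do not depend on the radius. Finally, rapid oscillation in the radius produces products of angular functions, which gives the algebra.

One consequence is that radial VI cannot be merged with either of the other two methods inside a small linear family.

**Corollary 3.6.** *Let $\mathcal C$ be a linear family containing a non-Gaussian radial law. If $\mathcal C$ contains all Gaussians, it contains all centrally symmetric laws in $\mathcal P_2$. If it contains all product measures in $\mathcal P_2$, then $\mathcal C=\mathcal P_2$.*

### 3.4 Rotation-invariant families

A method that treats all orthonormal coordinate systems alike uses a rotation-invariant family. In that case we can also settle the situation in which the radial profile does not vary.

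**Theorem 3.7 (Five families).** *Let $d\ge3$. The $O(d)$-invariant linear families that contain $\gamma$ are exactly:*

1. *the isotropic Gaussians $\mathcal N(m,s^2I)$, $s\ge0$;*
2. *the Gaussians $\mathcal N(m,\Sigma)$, $\Sigma\succeq0$;*
3. *the translates of radial laws in $\mathcal P_2$;*
4. *the centrally symmetric laws in $\mathcal P_2$, with arbitrary center;*
5. *all of $\mathcal P_2$.*

The proof is in Appendix D. The condition $d\ge3$ is necessary: in the plane, the laws with $n$-fold rotational symmetry give a further family for each $n\ge3$.

**Remark 3.8.** Geodesic convexity alone does not imply these theorems. Any convex cone of increasing radial maps gives a geodesically convex, rotation-invariant family. Linearity is also not necessary for a VI method to be tractable.

## 4 Conclusion

Among linear families, the extensions of radial VI are indexed by Laplacian algebras. Each has an explicit, well-conditioned solution, and some come from no symmetry group. Two questions remain open. The first is to classify the linear families with a single radial profile and no rotation invariance, such as block mean-field families. The second is to find discretizations of the families in Example 2.2 with dimension-free rates, as Ghafourpour et al. (2026) did for the radial family.

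## A Omitted proofs from Section 3.1

### A.1 Proof of Proposition 3.2

We begin with a standard linearization of optimal maps.

**Lemma A.1.** *Let $X\sim\rho\in\mathcal P_{2,\rm ac}$, and let $X_\varepsilon=X+\varepsilon Z+o(\varepsilon)$ in $L^2$ as $\varepsilon\downarrow0$. Put $\eta_\varepsilon=(T_{\rho\to\operatorname{law}X_\varepsilon}-\mathrm{id})/\varepsilon$. Then $\langle\eta_\varepsilon,w\rangle\to\mathbb E[Z\cdot w(X)]$ for all $w\in\mathbb G_\rho$. If $Z=\xi(X)$ with $\xi\in\mathbb G_\rho$, then $\eta_\varepsilon\to\xi$ in $L^2(\rho)$.*

*Proof.* Optimality gives $\limsup\|\eta_\varepsilon\|\le\|Z\|$. For $\psi\in C_c^\infty$, expand $\mathbb E\psi(X_\varepsilon)=\mathbb E\psi(X+\varepsilon\eta_\varepsilon(X))$ to first order. This proves the first claim for $w=\nabla\psi$, and the general case follows by density. For the second claim, take $w=\xi$ and expand $\|\eta_\varepsilon-\xi\|^2$. ∎

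By definition and closedness, $(\mathrm{id}+t\xi)_\sharp\rho\in\mathcal C$ for all $\xi\in L_\rho$ and $t\in\mathbb R$. Lemma A.1 with $Z=-\xi(X)$ then gives $-\xi\in L_\rho$.

To show that $L_\rho$ is stable under sums, it suffices to consider $\xi_1,\xi_2$ in the generating cone. For small $\varepsilon$, the variable $X_1=X+\varepsilon\xi_1(X)$ has a density. Let $X_1+\varepsilon Z_\varepsilon$ be its image under the optimal map to $(\mathrm{id}+\varepsilon\xi_2)_\sharp\rho$. Then $\|Z_\varepsilon\|\le\|\xi_2-\xi_1\|$. The expansion in the proof of the lemma gives
$$\mathbb E[Z_\varepsilon\cdot w(X)]\to\langle\xi_2-\xi_1,w\rangle\qquad(w\in\mathbb G_\rho).$$
Hence $Z_\varepsilon\to(\xi_2-\xi_1)(X)$ in $L^2$. The midpoint $X_1+\varepsilon Z_\varepsilon/2$ has its law in $\mathcal C$, and it equals $X+\varepsilon(\xi_1+\xi_2)(X)/2+o(\varepsilon)$. Lemma A.1 gives $(\xi_1+\xi_2)/2\in L_\rho$.

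Dilations and translations put $\mathrm{id}$ and the constants in $L_\rho$. Thus $\xi_\sharp\rho\in\mathcal C$ for $\xi\in L_\rho$, and $T_{\rho\to\nu}\in L_\rho$ for $\nu\in\mathcal C$. The remaining claims follow. ∎

### A.2 Fields on spheres

We fix notation for the remaining proofs. Consider the closed subspace
$$\mathcal X=\bigoplus_{\ell\ge0}(\mathcal H_\ell\,\theta\oplus\nabla_S\mathcal H_\ell)\subset L^2(S^{d-1};\mathbb R^d).$$
It contains the constant fields, which we denote by $\mathbb R^d$.

Let $\rho\in\mathcal P_{2,\rm ac}$ be radial, and let $\mathbb E$ denote expectation over the radius $r$. For $\xi\in\mathbb G_\rho$, the field $\xi_r(\theta):=\xi(r\theta)$ lies in $\mathcal X$ for a.e. $r$. We write $\bar\xi=\mathbb E\xi_r$. For example,
$$\nabla(a(r)Y(\theta))=a'\,Y\theta+(a/r)\,\nabla_SY.\tag{2}$$
A function $\alpha(r)$ is called *centered* if it is bounded and $\mathbb E\alpha=0$.

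**Lemma A.2.** *As $a$ ranges over $C_c^\infty(0,\infty)$, the vectors $(\mathbb E[a'],\mathbb E[a/r])$ fill $\mathbb R^2$. The vectors $(\mathbb E[\alpha a'],\mathbb E[\alpha a/r])$, with $\alpha$ centered, span $\mathbb R^2$.*

*Proof.* Let $(c_1,c_2)\ne0$. If it annihilates the first set, the density $g$ of $r$ solves $c_1g'=c_2g/r$ in distributions. Then $g$ is zero or a multiple of a power of $r$, so it is not a probability density. If $(c_1,c_2)$ annihilates the second set, then $c_1a'+c_2a/r$ is constant on the support of $r$ for every $a$. This fails because $a$ and $a'$ can be prescribed at two points. ∎

Given any subspaces $F_\ell\subset\mathcal H_\ell$, let $\mathcal A_F$ be the span in (1), and define
$$W_F=\bigoplus_\ell(F_\ell\,\theta\oplus\nabla_SF_\ell),\qquad \mathbb G^F_\rho=\{\xi\in\mathbb G_\rho:\xi_r\in W_F\text{ for a.e. }r\}.$$
Let $\Pi$ act on polynomials by projecting each spherical harmonic onto $F_\ell$. By (2), projecting $\nabla f$ onto $W_F$ on each sphere gives $\nabla\Pi f$. Therefore
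$$\|\nabla\Pi f\|_{L^2(B)}\le\|\nabla f\|_{L^2(B)}\tag{3}$$
for every centered ball $B$.

Let $\sigma$ be the uniform law on the unit ball. Gradients of polynomials are dense in $\mathbb G_\sigma$, so the same observation gives
$$\mathbb G^F_\sigma=\overline{\nabla\mathcal A_F}.\tag{4}$$

## B Omitted proofs from Section 3.2

### B.1 The averaging operator

Let $\mathcal A$ be a Laplacian algebra. Since $[\Delta,r^2]=4\,x\cdot\nabla+2d$, it is stable under $x\cdot\nabla$ and hence graded by degree. It is then stable under the spherical Laplacian. It therefore contains each component $r^{2k+\ell}Y$, $Y\in\mathcal H_\ell$, of each of its elements. Applying $\Delta^k$ shows that it contains $r^\ell Y$. This proves (1).

The restrictions of $\mathcal A$ to the sphere form a unital algebra of bounded functions. Their $L^2$-closure is the $L^2$ space of the $\sigma$-field they generate, so $\Pi$ is a conditional expectation. Thus $\Pi$ is positive, and $\Pi(gf)=g\,\Pi f$ for basic $g$.

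On polynomials, $\Pi$ takes values in $\mathcal A$, preserves homogeneity and commutes with $\Delta$. It contracts the supremum norm on each centered ball, so it preserves continuity.

### B.2 Proof of Theorem 3.3

**Step 1: Gradients of elements of $\mathcal A$ preserve basic laws.** We use iterated commutators with $\Delta$, an idea from Mendes and Radeschi (2020). Let $f$ be a homogeneous polynomial of degree $n$. For polynomials $p,q$,
$$2^nn!\,f(\partial)q=\sum_{k=0}^n(-1)^k\binom nk\Delta^{n-k}(f\Delta^kq),\qquad n!\,f(\nabla p)=\sum_{k=0}^n(-1)^k\binom nk p^kf(\partial)p^{n-k}.$$
The first identity holds because $[\Delta,\cdot]$ is a derivation sending $x_i$ to $2\partial_i$ and $\partial_i$ to $0$. The second is the $n$-fold commutator of $f(\partial)$ with $p$, applied to $1$.

For $q\in\mathcal A$, the first identity gives $\Pi[f(\partial)q]=(\Pi f)(\partial)q$. For $p\in\mathcal A$, the second then gives
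$$\Pi(f\circ\nabla p)=(\Pi f)\circ\nabla p.$$
This extends to continuous $f$ by polynomial approximation. Hence $(\nabla p)_\sharp\mu$ is basic whenever $\mu$ is basic.

**Step 2: Optimal potentials are basic.** Let $\mu,\nu$ be basic and supported in a centered closed ball $B$, and suppose that $\mu$ has a bounded density. For $\varphi,g\in C(B)$, put
$$\varphi^c(y)=\max_{x\in B}\{x\cdot y-\varphi(x)\},\qquad \mathsf Kg(y)=\int_Be^{x\cdot y/\varepsilon}g(x)\,dx.$$
The kernel is rotation invariant, so $\mathsf K$ commutes with $\Pi$ by the Funk–Hecke formula. Set $\varphi_0=\Pi\varphi$ and $Z=\mathsf Ke^{-\varphi_0/\varepsilon}$, which is basic. Jensen's inequality gives
$$\varepsilon\log\mathsf Ke^{-\varphi/\varepsilon}\ge\varepsilon\log Z-Z^{-1}\,\mathsf K[(\varphi-\varphi_0)e^{-\varphi_0/\varepsilon}].$$
The operator $\Pi$ annihilates the last term. As $\varepsilon\downarrow0$, the other two terms converge locally uniformly to $\varphi^c$ and $\varphi_0^c$. We conclude that $\varphi_0^c$ is basic and that $\Pi(\varphi^c)\ge\varphi_0^c$.

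Take $\varphi$ to be a minimizer of the Kantorovich functional $\int\varphi\,d\mu+\int\varphi^c\,d\nu$. Then $\varphi_0$ is also a minimizer. Hence $T_{\mu\to\nu}=\nabla\varphi_1$, where $\varphi_1=(\varphi_0^c)^c$ is basic, convex and Lipschitz.

Approximate $\varphi_1$ by polynomials $f_n$ in $H^1(B)$. By (3), $\nabla\Pi f_n\to\nabla\varphi_1$ in $L^2(B)$, and hence in $L^2(\mu)$. Step 1 now shows that the whole line through $\mu$ and $\nu$ consists of basic laws.

**Step 3: Complete the proof.** Basic laws are closed under weak limits, radial cutoffs and truncation of densities. Stability of optimal couplings therefore removes the restrictions on $\mu$ and $\nu$ in Step 2. A line through translates of two laws consists of translates of the laws on their line.

If $m$ is the mean of a basic law, then $m\cdot x\in\mathcal A$, as one sees by testing against linear functions. Step 1 with $p=\|x\|^2/2-m\cdot x$ shows that centering preserves basic laws. Thus $\mathcal C_{\mathcal A}$ consists of the laws whose centered version is basic, and it is closed. It is dilation invariant and contains $\mathcal C_{\rm rad}$, so it is a linear family.

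Step 2 and continuity give $L_\sigma\subset\overline{\nabla\mathcal A}+\mathbb R^d$. Step 1 and Lemma A.1 give the reverse inclusion. By (4),
$$L_\sigma=\mathbb G^F_\sigma+\mathbb R^d.\tag{5}$$
By Lemma A.2, $W_F$ is the closed span of the fields $\mathbb E[\alpha\xi_r]$ with $\xi\in L_\sigma$ and $\alpha$ centered. Hence the family determines $\mathcal A$. ∎

### B.3 Proof of Proposition 3.4

We first show that $\Pi$ preserves convexity. Put $\Gamma(f,g)=\nabla f\cdot\nabla g$. Since $2\Gamma(q,f)=\Delta(qf)-q\Delta f-f\Delta q$, the operator $\Gamma(q,\cdot)$ commutes with $\Pi$ for $q\in\mathcal A$.

For any polynomial $p$, let $p_t$ be the formal power series solving $\partial_tp_t=-\frac12\Gamma(p_t,p_t)$ with $p_0=p$. The derivative $D_t=\partial_t+\Gamma(p_t,\cdot)$ satisfies $D_t\nabla^2p_t=-(\nabla^2p_t)^2$. Hence
$$D_t^k\Delta p_t\big|_{t=0}=(-1)^kk!\,\operatorname{tr}[(\nabla^2p)^{k+1}].$$
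The left side is a fixed linear combination of expressions built from $p$ by $\Gamma$ and $\Delta$.

Differentiate this identity at $p\in\mathcal A$ in the direction of a polynomial $f$. It follows that $f\mapsto\operatorname{tr}[(\nabla^2p)^k\nabla^2f]$ is a sum of compositions of $\Delta$ and operators $\Gamma(q,\cdot)$ with $q\in\mathcal A$. It therefore commutes with $\Pi$. By polynomial approximation, every continuous $u:\mathbb R\to\mathbb R$ satisfies
$$\Pi\operatorname{tr}[u(\nabla^2p)\,\nabla^2f]=\operatorname{tr}[u(\nabla^2p)\,\nabla^2\Pi f].$$

Suppose that $f$ is convex on a centered ball, and take $p=\Pi f$ and $u(s)=\max(-s,0)$. On that ball, the left side is nonnegative. The right side is minus the sum of the squares of the negative eigenvalues of $\nabla^2p$. Hence $\Pi f$ is convex there. Every convex function on $\mathbb R^d$ is a uniform limit on the ball of such polynomials, so $\Pi$ preserves convexity. Since $\Pi$ fixes $\|x\|^2$, it preserves well-conditioning with the same constants.

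Sublevel sets of $\mathrm{KL}(\cdot\,\|\,\pi)$ are weakly compact and have bounded second moments. Means converge along weakly convergent sequences in them, so their intersections with $\mathcal C_{\mathcal A}$ are weakly closed. A minimizer therefore exists, and it is unique by strong convexity along geodesics.

Let $m$ be its mean. Every basic $\mu\in\mathcal P_2$ satisfies $\int V(m+\cdot)\,d\mu=\int\overline V\,d\mu$, by radial cutoffs and dominated convergence. So the objective at the translate of $\mu$ by $m$ equals, up to a constant, the divergence of $\mu$ from the basic law proportional to $e^{-\overline V}$. The formula follows. ∎

## C Proof of Theorem 3.5

### C.1 Two profiles generate all profiles

For $h\in L^2(0,1)$, let $h^\uparrow$ be the increasing rearrangement of $|h|$.

**Lemma C.1.** *Let $\Lambda\subset L^2(0,1)$ be a closed subspace that is stable under $h\mapsto h^\uparrow$ and contains a positive, strictly increasing function $f$. If $\dim\Lambda\ge2$, then $\Lambda=L^2(0,1)$.*

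*Proof.* Let $Q$ be the orthogonal projection onto $\Lambda$. If $k$ is nonnegative and increasing, the Hardy–Littlewood inequality gives $\|k-h^\uparrow\|\le\|k-h\|$. Uniqueness of the projection then gives $Qk=(Qk)^\uparrow$. So $Q$ preserves the cone of nonnegative increasing functions.

Put $e_p=\mathbf 1_{(p,1)}$ and $Jh(p)=\int_p^1h$ for $p\in[0,1)$. Each $k$ in the cone can be written as $k=\int e_p\,dk(p)$, where $dk$ is a positive measure on $[0,1)$. Let $\kappa_p$ be this measure for $k=Qe_p$, and let $S_p$ be its support. By self-adjointness,
$$JQh(p)=\int Jh\,d\kappa_p.\tag{6}$$

*The space $J\Lambda$ is a lattice.* We use the classical argument for ranges of positive projections (Schaefer, 1974). Let $U=Jh$ with $h\in\Lambda$. Then $|U|=Jk$ for $k=h\operatorname{sgn}U$, and (6) gives $JQk\ge|U|$. On the other hand,
$$\int(JQk-|U|)\,df=\langle Qk-k,f\rangle=0.$$
Since $df$ has full support, $|U|=JQk\in J\Lambda$.

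*Some $S_q$ is countable.* The function $\Phi=Jf$ is positive and strictly concave on $[0,1)$. Given $U\in J\Lambda$, apply (6) to $|U-c\Phi|$ with $c=U(p)/\Phi(p)$. This shows that $U/\Phi=c$ on $S_p$. Since $\dim\Lambda\ge2$, some $U/\Phi$ is nonconstant, so there are $p,q$ with $S_p\cap S_q=\emptyset$.

The function $U_p=JQe_p$ is positive on $[0,1)$, because $\langle Qe_p,f\rangle>0$. It is affine on each component of the complement of $S_p$. By strict concavity of $\Phi$, each level set of $U_p/\Phi$ meets such a component in at most two points. The set $S_q$ lies in one level set and avoids $S_p$, so it is countable.

*Conclusion.* It follows that $h=Qe_q$ takes countably many values, and that $\omega=Jh/\Phi>0$ has countable level sets. For $c>0$, the lattice property applied to $(Jh-c\Phi)_+$ gives
$$(h-cf)\,\mathbf 1_{\{\omega>c\}}\in\Lambda.$$
Since $h-cf\ne0$ a.e., the zero set of this function has measure $|\{\omega\le c\}|$. As $c$ varies, this measure takes every value $s\in(0,1)$.

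Rearranging, we obtain an increasing $k\in\Lambda$ that vanishes on $(0,s)$ and is positive on $(s,1)$. Then
$$0=\langle Qk,\mathbf 1_{(0,s)}\rangle=\int\langle Qe_p,\mathbf 1_{(0,s)}\rangle\,dk(p).$$
The integrand is continuous and nonnegative, and $s$ lies in the support of $dk$. Hence $Qe_s$ vanishes on $(0,s)$, for every $s$.

Thus $Q$ preserves each subspace $L^2(s,1)$. Being self-adjoint, it commutes with multiplication by $e_s$. So $fe_s\in\Lambda$ for all $s$, and these functions span a dense subspace. ∎

Let $f$ be the quantile function of $r$ under $\rho$, and take
$$\Lambda=\{\Psi\circ f:\ \Psi(r)\theta\in L_\rho\}.$$
Rearrangement of radial fields corresponds to $h\mapsto h^\uparrow$, and the second radial law gives $\dim\Lambda\ge2$. Lemma C.1 shows that $\mathcal C\supset\mathcal C_{\rm rad}$. Increasing radial maps span a dense subspace of the radial fields. Hence, at every radial base point with a density, the tangent space contains all square-integrable fields $\Psi(r)\theta$.

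### C.2 The angular structure

Write $L_\rho^\perp$ for the orthogonal complement of $L_\rho$ in $\mathbb G_\rho$, and $P_\rho$ for the orthogonal projection onto $\mathbb G_\rho$.

**Step 1: Rearrange the radii.** Let $\rho_1,\rho_2\in\mathcal P_{2,\rm ac}$ be radial, with radii $r$ and $s$. Take $\xi\in L_{\rho_1}$ and $\eta\in L_{\rho_2}^\perp$. If $\tau(r)$ has the law of $s$, then $\tau(r)\theta+\varepsilon\xi\in L_{\rho_1}$, so its law is in $\mathcal C$. Lemma A.1 at $\rho_2$ gives
$$\mathbb E\langle\xi_r,\eta_{\tau(r)}\rangle=0.$$

Since $r$ has no atoms, couplings induced by maps are weakly dense among all couplings (Santambrogio, 2015, Theorem 1.32, applied to the quantiles). The functional $\mathbb E\langle\xi_r,\eta_s\rangle$ is weakly continuous on couplings with fixed marginals, by $L^2$-approximation with bounded continuous functions. It therefore vanishes for every coupling.

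Use the independent coupling, and the couplings with density $1+\varepsilon\alpha(r)\beta(s)$ relative to it. For all centered $\alpha,\beta$ this gives
$$\langle\bar\xi,\bar\eta\rangle=0,\qquad\langle\mathbb E[\alpha\xi_r],\mathbb E[\beta\eta_s]\rangle=0.\tag{7}$$

Let $W(\rho)$ be the closed span of the fields $\mathbb E[\alpha\xi_r]$ with $\xi\in L_\rho$. Define $W'(\rho)$ in the same way from $L_\rho^\perp$. By (7), $W(\rho_1)\perp W'(\rho_2)$. By (2) and Lemma A.2, $W(\rho)+W'(\rho)$ is dense in $\mathcal X$. Hence $W'(\rho)=W(\rho)^\perp$, and $W=W(\rho)$ does not depend on $\rho$. The same argument shows that the closure $M$ of $\{\bar\xi:\xi\in L_\rho\}$ does not depend on $\rho$.

Call a square-integrable field $\zeta$ *admissible* if $\bar\zeta\in M$ and $\zeta_r-\bar\zeta\in W$ for a.e. $r$. The elements of $L_\rho$ are admissible. Conversely, admissible fields are orthogonal to $L_\rho^\perp$, because
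$$\langle\zeta,\eta\rangle=\langle\bar\zeta,\bar\eta\rangle+\mathbb E\langle\zeta_r-\bar\zeta,\eta_r-\bar\eta\rangle.$$
For every radial $\rho\in\mathcal P_{2,\rm ac}$, we have proved that
$$L_\rho=\{\xi\in\mathbb G_\rho:\xi\text{ is admissible}\},\qquad P_\rho\zeta\in L_\rho\ \text{ for admissible }\zeta.\tag{8}$$
Also, $\theta\in W\cap M$ and $\mathbb R^d\subset M$.

**Step 2: $W=W_F$ for some subspaces $F_\ell\subset\mathcal H_\ell$.** Take $\rho=\gamma$. For centered $\alpha,\beta$, define an operator on $\mathcal X$ by
$$A_{\alpha\beta}v=\mathbb E[\alpha(r)\,(P_\gamma(\beta v))_r].$$
It preserves $W$ by (8). Its adjoint is $A_{\beta\alpha}$, so it also preserves $W^\perp$.

For $\ell\ge1$, identify $\mathcal H_\ell\theta\oplus\nabla_S\mathcal H_\ell$ isometrically with $\mathbb R^2\otimes\mathcal H_\ell$, using $Y\theta$ and $\lambda_\ell^{-1/2}\nabla_SY$. Let $E_\ell$ be the closure of
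$$\{(a',\sqrt{\lambda_\ell}\,a/r):a\in C_c^\infty(0,\infty)\}$$
in $L^2$ of the radius, and let $P_\ell$ be the projection onto it. Its elements have the same form, with $a$ locally in $H^1$. For $\ell=0$ there is only the first coordinate, and the functions $a'$ are dense in $L^2$. Since a point has zero capacity for $d\ge2$, we have $\mathbb G_\gamma=\bigoplus_\ell E_\ell\otimes\mathcal H_\ell$. In degree $\ell$, the operator $A_{\alpha\beta}$ therefore acts on the factor $\mathbb R^2$ by the matrix $(\langle\alpha\mathbf e_i,P_\ell(\beta\mathbf e_j)\rangle)_{ij}$.

First take $\alpha=\beta=\beta_n=u(r)\cos(nr)-c_n$. Here $u\in C_c^\infty(0,\infty)$ has $\mathbb Eu^2=2$, and $c_n\to0$ is the centering constant. The functions $a=u\sin(nr)/n$ show that the distance from $\beta_n\mathbf e_1$ to $E_\ell$ tends to zero. Integration by parts gives
$$|\mathbb E[\beta_n\,a/r]|\le C(n^{-1}+|c_n|)\,(\|a'\|+\|a/r\|),$$
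so $P_\ell(\beta_n\mathbf e_2)\to0$. The operators $A_{\beta_n\beta_n}$ are uniformly bounded, and thus converge strongly to $v\mapsto(v\cdot\theta)\theta$. This projection therefore preserves $W$ and $W^\perp$.

Put $F=\{f\in L^2(S^{d-1}):f\theta\in W\}$, and fix a centered $\beta\ne0$. The self-adjoint operator $f\mapsto\theta\cdot A_{\beta\beta}(f\theta)$ preserves $F$. It acts on $\mathcal H_\ell$ by the scalar
$$m_\ell=\|P_\ell(\beta\mathbf e_1)\|^2=\sup_a\ \mathbb E[2\beta a'-(a')^2-\lambda_\ell\,a^2/r^2].$$
This is positive because the functions $a'$ are dense. For $\ell\ge1$ the supremum is attained at some $a_\ell\ne0$, so $m_{\ell-1}>m_\ell$. The eigenvalues are distinct, and hence $F=\bigoplus_\ell F_\ell$ with $F_\ell\subset\mathcal H_\ell$.

The function $a_\ell/r$ is not constant. Otherwise $a_\ell'$ would be constant and $m_\ell=\mathbb E[\beta a_\ell']$ would vanish. Choose a centered $\alpha$ with $\mathbb E[\alpha a_\ell/r]\ne0$. For $Y\in\mathcal H_\ell$, the tangential part of $A_{\alpha\beta}(Y\theta)$ is then a nonzero multiple of $\nabla_SY$. So $\nabla_SY\in W$ if $Y\in F_\ell$, and $\nabla_SY\in W^\perp$ if $Y\in\mathcal H_\ell\ominus F_\ell$. Thus $W=W_F$.

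**Step 3: $W\subset M$.** Let $\sigma'$ be uniform on the shell $\{2\le\|x\|\le3\}$, and use the base point $\rho=(\sigma+\sigma')/2$.

Take $\xi=\nabla p$ with $p\in\mathcal A_F$. Its mean $\bar\xi$ and its rearrangement $\xi^*=\nabla\varphi$ are taken with respect to $\sigma$. We choose $\varphi$ convex and Lipschitz on $\mathbb R^d$. By Lemma A.2, there is a finite sum
$$q=\sum_ja_j(r)Y_j(\theta),\qquad a_j\in C_c^\infty(0,\infty),\quad Y_j\in F_{\ell_j},$$
whose gradient has mean $-\bar\xi$ with respect to $\sigma'$.

Let $\zeta$ equal $\xi$ on the ball and $Nx+\nabla q$ on the shell. Then $\zeta\in\mathbb G_\rho$, its values $\zeta_r$ lie in $W$, and $\bar\zeta$ is a multiple of $\theta$. By (8), $\zeta\in L_\rho$.

For large $N$, the function $\psi=N(\|x\|^2-2)/2+q$ is convex. It is smaller than $\varphi$ on the ball and larger than $\varphi$ on the shell. Hence $\zeta^*=\nabla\max(\varphi,\psi)$. The field $\zeta^*-\zeta\in L_\rho$ equals $\xi^*-\xi$ on the ball and vanishes on the shell. Since it is admissible and vanishes on the shell, its mean lies in $W\cap M$ and all its values lie in $W$. Thus
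$$\xi^*\in\mathbb G^F_\sigma,\qquad\overline{\xi^*}-\bar\xi\in W\cap M.\tag{9}$$
By (4) and continuity of rearrangement, (9) holds for all $\xi\in\mathbb G^F_\sigma$.

Let $v\in W$ be orthogonal to $W\cap M$. Let $\eta\in\mathbb G^F_\sigma$ represent the functional $\xi\mapsto\langle\bar\xi,v\rangle$ on $\mathbb G^F_\sigma$. By (9), $\langle\xi^*,\eta\rangle=\langle\xi,\eta\rangle$. Take $\xi=\pm\eta$. Since rearrangement preserves norms, equality holds in the Cauchy–Schwarz inequality, and $(\pm\eta)^*=\pm\eta$.

So $\eta$ and $-\eta$ are both gradients of convex functions on the ball, and $\eta$ is a constant vector $c$. Then $c\in W\cap M$, and $\|c\|^2=\langle c,v\rangle=0$. Thus $v$ is orthogonal to $\bar\xi$ for all $\xi\in\mathbb G^F_\sigma$. These means are dense in $W$ by Lemma A.2, so $v=0$. This proves $W\subset M$.

**Step 4: $M=W+\mathbb R^d$.** By Step 3 and (8), the closed subspace $L'=\mathbb G^F_\gamma+\mathbb R^d$ is contained in $L_\gamma$. We show that they are equal.

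Let $\nabla\varphi\in L_\gamma$ with $\varphi$ convex. Let $h_K$ be the support function of the compact convex set $K=\partial\varphi(0)$. As $s\downarrow0$, we have $\nabla\varphi(s\theta)\to\nabla h_K(\theta)$ boundedly for a.e. $\theta$. By (8), $(\nabla\varphi)_r-(\nabla\varphi)_s\in W$ for almost all $r,s$. Passing to the limit gives
$$\nabla\varphi-\nabla h_K\in\mathbb G^F_\gamma.\tag{10}$$

Suppose that $L_\gamma\ne L'$. Optimal maps span a dense subspace of $L_\gamma$, so (10) provides a compact convex $K$ with $\nabla h_K\in L_\gamma\setminus L'$. Choose such a $K$ of least dimension $k$, and note that $k\ge1$. After a translation, $K$ lies in a $k$-dimensional subspace $H$. Then
$$(\mathrm{id}-\varepsilon\nabla h_K)_\sharp\gamma=\nu_\varepsilon\otimes\gamma_{H^\perp}\in\mathcal C$$
for a law $\nu_\varepsilon$ on $H$.

The law $\nu_\varepsilon$ has full support. Indeed, given $y\in H$, let $x$ minimize $\|x-y\|^2/2-\varepsilon h_K(x)$ over $H$. At $x$, the convex function $h_K$ is touched from above by a smooth function, so it is differentiable there and $x-\varepsilon\nabla h_K(x)=y$. The gradient of a convex function is continuous at its points of differentiability. Hence every neighborhood of $y$ has positive mass.

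The optimal map $\nabla\varphi_\varepsilon$ from $\gamma$ to $\nu_\varepsilon\otimes\gamma_{H^\perp}$ is a product map and is the identity on $H^\perp$. So $K_\varepsilon=\partial\varphi_\varepsilon(0)\subset H$. By monotonicity, an interior point of $K_\varepsilon$ in $H$ is not a subgradient of $\varphi_\varepsilon|_H$ at any nonzero point. The interior of $K_\varepsilon$ in $H$ is therefore $\nu_\varepsilon$-null, and so it is empty. Thus $\dim K_\varepsilon<k$.

By (10) and minimality of $k$, we get $\nabla\varphi_\varepsilon\in L'$. Lemma A.1 now gives
$$-\nabla h_K=\lim_{\varepsilon\downarrow0}\frac{\nabla\varphi_\varepsilon-\mathrm{id}}{\varepsilon}\in L',$$
a contradiction. Hence $L_\gamma=L'$ and $M=W+\mathbb R^d$. By (8), for every radial $\rho\in\mathcal P_{2,\rm ac}$,
$$L_\rho=\mathbb G^F_\rho+\mathbb R^d.\tag{11}$$

**Step 5: $\mathcal A_F$ is an algebra.** Let $Y$ be a finite sum of elements of the spaces $F_\ell$, and let $\tilde Y\in\mathcal H_j\ominus F_j$. We show that $\int Y^2\tilde Y=0$.

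Choose $0\ne b\in C_c^\infty(0,\infty)$ so that $w=b(r)\tilde Y(\theta)$ satisfies $\int\nabla w\,d\gamma=0$. This imposes finitely many linear conditions on $b$. By (11), $\nabla w\perp L_\gamma$. Expand $w$ along the optimal map from $\gamma$, and use Talagrand's inequality $W_2^2(\mu,\gamma)\le2\,\mathrm{KL}(\mu\,\|\,\gamma)$ (Talagrand, 1996). This gives
$$\Bigl|\int w\,d\mu-\int w\,d\gamma\Bigr|\le\|\nabla^2w\|_\infty\,\mathrm{KL}(\mu\,\|\,\gamma)\qquad(\mu\in\mathcal C).\tag{12}$$

Choose $u\in C_c^\infty(0,\infty)$ with $\mathbb E[u^2b'']\ne0$. Let $z$ be a periodic sawtooth function with slopes $\pm1$. The fields
$$\mathrm{id}+\varepsilon\,\nabla\bigl(n^{-1}u(r)\,z(nr)\,Y(\theta)\bigr)$$
belong to $L_\gamma$. As $n\to\infty$, their laws converge in $W_2$ to the equal mixture $\mu_\varepsilon$ of the images of $\gamma$ under the two maps $x\mapsto x\pm\varepsilon u(r)Y(\theta)\theta$. So $\mu_\varepsilon\in\mathcal C$.

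These two maps are smooth, compactly supported perturbations of the identity, and their first-order effects cancel. Hence $d\mu_\varepsilon/d\gamma=1+O(\varepsilon^2)$ uniformly, and the right side of (12) is $O(\varepsilon^4)$. On the other hand,
$$\int w\,d\mu_\varepsilon-\int w\,d\gamma=\frac{\varepsilon^2}2\,\mathbb E[u^2b'']\int Y^2\tilde Y+O(\varepsilon^3).$$
Therefore $\int Y^2\tilde Y=0$.

By polarization, $\mathcal A_F$ is closed under products. It contains $1$ and $r^2$ because $\theta\in W$, and it is stable under $\Delta$ by (1). So it is a Laplacian algebra. By (5) and (11), the families $\mathcal C$ and $\mathcal C_{\mathcal A_F}$ have the same tangent space at $\sigma$. Proposition 3.2 shows that they are equal. Uniqueness is part of Theorem 3.3. ∎

### C.3 Proof of Corollary 3.6

In both cases $\gamma\in\mathcal C$, so $\mathcal C=\mathcal C_{\mathcal A}$ by Theorem 3.5. By (11), a homogeneous polynomial of degree at least two lies in $\mathcal A$ whenever its gradient lies in $L_\gamma$.

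In the first case, Lemma A.1 shows that this applies to every quadratic form. So $\mathcal A$ contains all even polynomials, and every law symmetric about the origin is basic. In the second case it applies to each $x_i^3$. Then $\mathcal A$ contains $x_i=\Delta x_i^3/6$, and hence all polynomials. ∎

## D Proof of Theorem 3.7

The two Gaussian families are linear because optimal maps between Gaussians are affine. The other three are linear by Theorem 3.3. Conversely, let $\mathcal C\ni\gamma$ be a rotation-invariant linear family.

### D.1 The family contains a non-Gaussian radial law

By Theorem 3.5, $\mathcal C=\mathcal C_{\mathcal A}$. By uniqueness, $\mathcal A$ is rotation invariant, so each $F_\ell$ is $\{0\}$ or $\mathcal H_\ell$. If $F_\ell=\{0\}$ for all $\ell\ge1$, we obtain family 3.

Suppose that $F_\ell=\mathcal H_\ell$ for some $\ell\ge1$. For $d\ge3$, a zonal harmonic of degree $\ell$ attains its maximal modulus only at its two poles. Thus $\mathcal H_\ell$ separates points of the sphere if $\ell$ is odd, and separates antipodal pairs if $\ell$ is even. By the Stone–Weierstrass theorem, $\mathcal A$ consists of all even polynomials or of all polynomials. These give families 4 and 5.

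### D.2 All radial members are Gaussian

Write $L=L_\gamma$. By Lemma C.1, the radial fields in $L$ are the multiples of $\mathrm{id}$. The space $L$ is invariant under $\xi\mapsto O\xi(O^\top\cdot)$. So the rotation average of any $\xi\in L$ is $c\,\mathrm{id}$, with $c=\langle\xi,\mathrm{id}\rangle/d$. Constants $C$ below may depend on $d$.

**Step 1: Growth.** Let $\nabla\varphi\in L$ with $\varphi$ convex, and let $y\in\partial\varphi(0)$. The function $\tilde\varphi(x)=\varphi(x)-\varphi(0)-y\cdot x$ is convex and nonnegative, and its spherical means are $cr^2/2$. Its value at $x$ is at most its average over the ball $B(x,\|x\|)\subset B(0,2\|x\|)$. Hence $\tilde\varphi(x)\le Cc\|x\|^2$, and convexity gives $\|\nabla\varphi(x)-y\|\le Cc\|x\|$. Integrating this bound also gives $\|y\|\le C\|\nabla\varphi\|_{L^2(\gamma)}$.

Applying this to $\xi^*$ yields
$$\|\xi^*(x)\|\le C\,\|\xi\|_{L^2(\gamma)}\,(1+\|x\|)\qquad(\xi\in L).$$
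So all members of $\mathcal C$ have sub-Gaussian tails, and
$$\|\xi\|_{L^4(\gamma)}\le C\,\|\xi\|_{L^2(\gamma)}\qquad(\xi\in L).\tag{13}$$

**Step 2: $L$ is finite dimensional.** By Schur's lemma,
$$L=\mathbb R\,\mathrm{id}\oplus\bigoplus_{\ell\ge1}L_\ell\otimes\mathcal H_\ell,$$
with closed subspaces $L_\ell\subset E_\ell$. We identify their elements with the corresponding functions $a$.

Suppose that infinitely many $L_\ell$ are nonzero. Take unit fields $\nabla(a_\ell Y_\ell)\in L$ with $Y_\ell$ proportional to $\operatorname{Re}(\theta_1+i\theta_2)^\ell$. As $\ell\to\infty$, their $L^2$ mass concentrates in the directions near the circle $\theta_1^2+\theta_2^2=1$. This circle is a null set since $d\ge3$, which contradicts (13).

Suppose next that some $L_\ell$ contains an infinite orthonormal sequence $(a_n)$. It is weakly null, so $a_n\to0$ locally uniformly on $(0,\infty)$. By (13), $a_n/r\to0$ in $L^2$, and $a_n'$ is bounded in $L^4$. Hence $\mathbb E(a_n')^2\to1$. Pass to a subsequence along which $a_n'$ generates a Young measure $(\nu_r)$. Then $\nu_r$ has mean zero and a variance $v(r)$ with $\mathbb Ev=1$.

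Let $Y_1,\dots,Y_D$ be an orthonormal basis of $\mathcal H_\ell$, so that $\sum_jY_j^2=D$. Consider the fields
$$N^{-1/2}\sum_{i\le N}\sum_{j\le D}\nabla(a_{n_{ij}}Y_j)\in L,$$
and send the indices $n_{ij}$ to infinity one at a time. The $L^4$ bound gives convergence in $W_2$ at each stage. So $\mathcal C$ contains the law of $N^{-1/2}\sum_{i,j}Z_{ij}Y_j(\theta)\,\theta$, where, given $(r,\theta)$, the $Z_{ij}$ are independent with law $\nu_r$.

Let $N\to\infty$ and apply the central limit theorem conditionally. The second moments are constant and equal to that of the limit, so the convergence is again in $W_2$. Hence $\mathcal C$ contains the law of $\sqrt{Dv(r)}\,g\,\theta$, where $g$ is an independent standard normal variable.

This law is radial and is not a point mass. It gives mass at least $c\delta$ to the ball of radius $\delta$, for some $c>0$ and all small $\delta$. So it is not Gaussian, a contradiction. Thus $n=\dim L<\infty$.

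**Step 3: Almost every $\xi\in L$ has a law with bounded density.** The optimal maps in $L$ form a closed convex cone $\mathcal K$ that spans $L$, so $\mathcal K$ has an interior point. Its rotation average is again an interior point, of the form $c\,\mathrm{id}$. Since $-\mathrm{id}\notin\mathcal K$, we have $c>0$.

It follows that $\mathrm{id}\pm\varepsilon\xi\in\mathcal K$ for every $\xi\in L$ and small $\varepsilon$. Hence every element of $L$ is Lipschitz. Also, each interior point of $\mathcal K$ is the gradient of a strongly convex function, so it pushes $\gamma$ to a bounded density.

Every moment of $\xi_\sharp\gamma$ is a polynomial in $\xi\in L$, and the moments determine the law by Step 1. Apply Hilbert's basis theorem to the differences of moments on $L\times L$. It gives a polynomial map $\mathsf m:L\to\mathbb R^N$ such that $\mathsf m(\xi)=\mathsf m(\eta)$ exactly when $\xi_\sharp\gamma=\eta_\sharp\gamma$.

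The map $\mathsf m$ is injective on $\mathcal K$. By the constant rank theorem, its differential has rank $n$ somewhere, and therefore almost everywhere. The set $\mathsf m(\partial\mathcal K)$ has zero $n$-dimensional Hausdorff measure. By the area formula, its preimage is Lebesgue null in $L$. Since $\mathsf m(\xi)=\mathsf m(\xi^*)$, the rearrangement $\xi^*$ is interior to $\mathcal K$ for almost every $\xi$, which proves the claim.

**Step 4: The elements of $L$ are affine.** By Step 3 and Fubini's theorem, for almost every $\xi\in L$ there is a countable dense set of $t\in\mathbb R$ for which $(\xi-t\,\mathrm{id})_\sharp\gamma$ has a density bounded by some $C_t$. For each Borel set $B$, the area formula gives
$$\gamma(B)\le C_t\int_B|\det(D\xi-tI)|\,dx.$$
So $|\det(D\xi(x)-tI)|\ge\gamma(x)/C_t$ for a.e. $x$, where $\gamma(x)$ is the Gaussian density.

The potential of $\xi$ is a finite sum of terms $a(r)Y(\theta)$ with $a'$ locally Lipschitz. Hence $\theta\mapsto D\xi(r\theta)$ is continuous for a.e. $r$, and the last inequality holds on the entire sphere for all the chosen $t$. Each ordered eigenvalue of $D\xi$ is then a continuous function on the sphere that omits a dense set of values, so it is constant. In particular, $\operatorname{div}\xi$ is a radial function. This is a linear condition, so it holds for every $\xi\in L$.

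If $\nabla(aY)\in L$ with $Y\in\mathcal H_\ell$ and $\ell\ge1$, then $\Delta(aY)$ is radial and is a multiple of $Y$ on each sphere. It therefore vanishes. Thus $aY$ is harmonic with bounded Hessian, and by Liouville's theorem it is a polynomial of degree at most two.

Hence $L=\{x\mapsto Sx+m:S\in\mathcal S,\ m\in\mathbb R^d\}$, where $\mathcal S\ni I$ is a rotation-invariant space of symmetric matrices. Such a space is either $\mathbb RI$ or the space of all symmetric matrices. By Proposition 3.2, these give families 1 and 2. ∎
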